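# Shape and Splitting of the Karush - Kuhn - Tucker Point Set in a Stable Quadratic Programming Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonempty compact polyhedron is homeomorphic to the Karush - Kuhn - Tucker point set of a solvable quadratic program, in some number of variables, if and only if it is contractible or disconnected. The program can be chosen stable. We also determine the least number of Karush - Kuhn - Tucker points into which a bounded solution set of a given piecewise linear type can split under small perturbations of the linear term.

## 1. Introduction

Let $D$ be a symmetric matrix of order $n$, and let $A\in\mathbb R^{m\times n}$, $F\in\mathbb R^{s\times n}$. This paper concerns the quadratic programming problem

$$\begin{cases}\text{Minimize } f(x):=\frac12x^TDx+c^Tx\\ \text{subject to } x\in\Delta:=\{x\in\mathbb R^n: Ax\ge b,\ Fx\ge d\},\end{cases}\tag{1.1}$$

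where either block of constraints may be absent. Its *Karush - Kuhn - Tucker* (KKT) *points* are the $x\in\Delta$ such that $(Dx+c)^T(y-x)\ge0$ for all $y\in\Delta$. We write $S$ for the set of KKT points, $\mathrm{sol}$ for the set of global solutions, and $S(c')$ for the KKT point set when $c$ is replaced by $c'$. The problem is *solvable* if $\mathrm{sol}\neq\emptyset$.

Tam and Yen [15, Theorem 3.1] proved that $S$ is *stable*, that is, upper semicontinuous in $(D,A,c,b)$, under each of three conditions. Put
$$\Delta_0=\{x:Ax\ge0,\ Fx\ge0\},\qquad \Lambda=\{(u,v)\ge0:A^Tu+F^Tv=0\}.$$
Their conditions can be stated as follows.

- **(C1)** $x^TDx>0$ on $\Delta_0\setminus\{0\}$, and some point satisfies all the constraints strictly.
- **(C2)** $x^TDx<0$ on $\Delta_0\setminus\{0\}$, and $b^Tu+d^Tv>0$ on $\Lambda\setminus\{0\}$.
- **(C3)** $\Lambda=\{0\}$, and $0$ is the only KKT point when $c,b,d$ are set to zero.

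Under (C1) the problem is solvable and $S$ is bounded.

Stability keeps the perturbed KKT points near $S$. It does not tell us what $S$ can look like, or how much of it must survive a perturbation. We obtain the following answers.

(a) The sets $S$ occurring under (C1) are, up to homeomorphism, exactly the nonempty compact polyhedra that are contractible or disconnected (Theorems 2.1 and 3.1). Under (C2) and (C3), every compact polyhedron occurs (Theorem 3.3).

(b) If an affine map is required to take $S$ bijectively onto a given contractible complex, the size of a solvable problem doing so admits no computable bound (Theorem 3.2).

(c) Near a nonempty bounded solution set $X$, every small perturbation of $c$ leaves at least $\mu(X)$ KKT points, where $\mu$ is a combinatorial invariant. The bound is attained for every piecewise linear type of $X$ (Theorems 2.2 and 4.1).

The number $\mu(X)$ is unbounded on contractible polyhedra. Thus the shape of $S$ alone can force a stable problem whose KKT points are all optimal to acquire many nonoptimal ones under almost every small change of $c$. In (a), and in the attainment in (c), the number of variables is unrestricted. Statement (c) does not cover perturbations of $D$, $A$ or $b$.

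The polyhedral structure of $S$ and its local error bound are classical [7, 9, 13]. Together with Łojasiewicz's retraction argument [8], they give the necessity in (a); the main work lies in the converse. Encoding a complex as the set of *optimal* points goes back to the Motzkin - Straus form [11], and Balkenborg and Vermeulen [1] realize every connected compact polyhedron as one component of a Nash equilibrium set. These constructions leave the other stationary points uncontrolled. Günzel [5] proves a different universality theorem, on the local structure of the graph of a stationary point map. For smooth functions with a global Polyak - Łojasiewicz inequality, the solution sets are contractible manifolds [3, 12]. We know of no earlier description of the whole KKT point set of (1.1), and of no earlier form of (c).

Our construction adapts the simulation of circuits by quadratic programs due to Fearnley, Goldberg, Hollender and Savani [4], and combines it with Smale's characterization of the disc [10]. The invariant $\mu$ uses the descending links of piecewise linear Morse theory [2].

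Necessary conditions are proved in Sec. 2 and sufficient conditions in Sec. 3. Sec. 4 shows that the bound in (c) is exact and ends with two examples.

Some terminology is needed; see [14] for piecewise linear (PL) topology. A *compact polyhedron* is a finite union of convex polytopes. The empty set is not contractible. A simplicial complex $K$ with vertices $1,\dots,k$ is identified with the corresponding union $|K|$ of faces of the standard simplex in $\mathbb R^k$. It is *flag* if every set of pairwise adjacent vertices is a simplex. Barycentric subdivisions are flag, so every compact polyhedron is the bijective linear image of $|K|$ for some flag complex $K$.

We put $B_{ij}=1$ if $i\ne j$ are nonadjacent in $K$, and $B_{ij}=0$ otherwise. For flag $K$, the zero set of
$$p_K(\lambda)=\tfrac12\lambda^TB\lambda+\tfrac12(\mathbf 1^T\lambda-1)^2\tag{1.2}$$
in $\mathbb R^k_+$ is $|K|$. Here $\mathbf 1=(1,\dots,1)^T$. Finally, $e_i$ is the $i$th unit vector, $t_+=\max\{t,0\}$, and $T^*=\{w:w^Tz\ge0\ \forall z\in T\}$.

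## 2. Necessary Conditions

Sorting KKT points by their active constraints shows that $S$ is a finite union of closed convex polyhedra. The derivative of $f$ along a segment in $S$ vanishes at interior points of the segment, since both directions are feasible. Hence $f$ is constant on each component of $S$ and takes finitely many values on $S$.

Suppose that (1.1) is solvable, and add a constant to $f$ so that the optimal value is $0$. For $M>\|D\|$, put
$$\psi(x)=\min_{y\in\Delta}\Big\{f(y)+\frac M2\|x-y\|^2\Big\},\qquad x\in\mathbb R^n.\tag{2.1}$$
The inner problem is strongly convex. Its solution $y(x)$ is continuous and piecewise affine, and $\psi$ has the Lipschitz gradient $\nabla\psi(x)=M(x-y(x))$. Thus the critical set of $\psi$ is $S$, and $\psi=f$ on $S$. Moreover, $\psi\ge0$, with equality exactly on $\mathrm{sol}$.

**Lemma 2.1.** *Let $0<\alpha\le\infty$. If no KKT point satisfies $0<f(x)\le\alpha$, then the flow $\dot x=-\nabla\psi(x)$ gives a deformation retraction of $\{\psi\le\alpha\}$ onto $\mathrm{sol}$.*

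*Proof.* Polyhedral multifunctions are locally upper Lipschitz [13]. Applied to $(\nabla\psi)^{-1}$ at $0$, this gives $\delta,C>0$ with the following property. If $\|\nabla\psi(x)\|\le\delta$, then some $\bar x\in S$ satisfies $\|x-\bar x\|\le C\|\nabla\psi(x)\|$. Since $\nabla\psi$ is Lipschitz,
$$|\psi(x)-\psi(\bar x)|\le C'\|\nabla\psi(x)\|^2.$$
The positive values of $\psi$ on $S$ are finite in number and exceed $\alpha$. After decreasing $\delta$, we therefore have $\psi(\bar x)=0$ whenever $\psi(x)\le\alpha$. So, for some $\gamma>0$,
$$\|\nabla\psi\|\ge\gamma\min\{1,\sqrt\psi\}\quad\text{on }\{\psi\le\alpha\}.\tag{2.2}$$

Along the flow, $\dot\psi\le-\gamma^2\min\{1,\psi\}$. Once $\psi\le1$, the remaining length of the trajectory is at most $2\sqrt\psi/\gamma$. Hence the trajectories converge to points of $\mathrm{sol}$, locally uniformly in the initial point. The flow extends continuously to $t=\infty$ and fixes $\mathrm{sol}$. ∎

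**Theorem 2.1.** *Let (1.1) be solvable. If $S=\mathrm{sol}$, then $S$ is contractible. Otherwise $S$ is disconnected.*

*Proof.* In the first case, Lemma 2.1 with $\alpha=\infty$ shows that $S$ is a deformation retract of $\mathbb R^n$. In the second case, $f$ is not constant on $S$. ∎

**Definition 2.1.** *Let the vertices of a finite complex be linearly ordered. The lower link of a vertex $v$ is the subcomplex of its link spanned by the vertices preceding $v$. Call $v$ regular if its lower link is contractible, and singular otherwise. For a nonempty compact polyhedron $X$, let $\mu(X)$ be the least number of singular vertices among all ordered complexes PL homeomorphic to $X$.*

*Remark 1.* The first vertex is always singular. Adding a regular vertex does not change the homotopy type, so $\mu(X)=1$ implies that $X$ is contractible. The converse fails (Example 1).

Near $x\in X$, the polyhedron $X$ coincides with $x+Z_x$ for a cone $Z_x$. Given a vector $g$, we call $x$ *critical for $g$* if
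$$Z_x^-:=\{z\in Z_x:g^Tz<0\}$$
is not contractible.

**Lemma 2.2.** *Suppose that the critical points for $g$ are among the vertices of a triangulation of $X$. Order the vertices so that $g^Tx$ is nondecreasing. Then every singular vertex is critical. Consequently, every vector $g$ has at least $\mu(X)$ critical points on $X$, and $\mu(X)$ is attained by a flag complex.*

*Proof.* Let $\sigma$ be a simplex on which $g^Tx$ has a constant value $a$. Let $L^-(\sigma)$ be the subcomplex of its link spanned by the vertices of value less than $a$.

For $x$ in the relative interior of $\sigma$, the cone $Z_x$ is the product of the direction space of $\sigma$ and the cone over its link. So $Z_x^-$ is homotopy equivalent to the part of the link where $g^Ty<a$. This part deformation retracts onto $L^-(\sigma)$, by shrinking the other barycentric coordinates to zero. Hence $L^-(\sigma)$ is contractible unless $\sigma$ is a critical vertex.

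Let $v$ be a noncritical vertex. Its lower link is obtained from $L^-(v)$ by adding the joins $\tau*L^-(v\cup\tau)$. Here $\tau$ runs through the nonempty simplices of the link of $v$ whose vertices precede $v$ and have the same value as $v$. Add these joins in order of increasing $\dim\tau$. Each is attached along $\partial\tau*L^-(v\cup\tau)$, and both joins are contractible. So $v$ is regular.

Any finite subset of $X$ lies among the vertices of some triangulation. This gives the lower bound on the number of critical points.

Finally, take an optimal ordered complex $K$ and $g=(1,2,\dots,k)^T$ on $|K|$. At a point $x$ that is not a vertex, $Z_x$ is invariant under translation along a line not orthogonal to $g$. Then $Z_x^-$ is the product of a closed cone and an open ray, and is contractible. So the critical points are exactly the singular vertices. Apply the first assertion to the barycentric subdivision of $K$. ∎

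**Theorem 2.2.** *Assume that the solution set $X$ of (1.1) is nonempty and bounded. For every open set $U\supset X$ there is $\delta>0$ such that $S(c')\cap U$ has at least $\mu(X)$ points whenever $\|c'-c\|<\delta$.*

*Proof.* We first show that if $x\in X$ is critical for $g$, then there is a vector $z$ such that
$$x+tz\in S(c+tg)\quad\text{for all small }t>0.\tag{2.3}$$

Let $T$ be the tangent cone of $\Delta$ at $x$. Put $a=Dx+c\in T^*$ and $T_0=T\cap a^\perp$. Since $x$ is optimal, $z^TDz\ge0$ on $T_0$, and
$$Z_x=\{z\in T_0:z^TDz=0\}.$$
We look for $z$ satisfying
$$z\in T_0,\qquad Dz+g\in T_0^*,\qquad z^T(Dz+g)=0.\tag{2.4}$$
If $g\in T_0^*$, take $z=0$. Otherwise the problem
$$\text{minimize }\tfrac12z^TDz\quad\text{subject to } z\in T_0,\ g^Tz=-1$$
is feasible and bounded below. It is solvable by the Frank - Wolfe theorem [7].

If all its KKT points had value $0$, Theorem 2.1 would make $\{z\in Z_x:g^Tz=-1\}$ contractible. Then $Z_x^-$ would be contractible, contrary to assumption. So there is a KKT point $z'$ with $\nu:=z'^TDz'>0$. The multiplier of the equality constraint at $z'$ equals $\nu$, and $z=z'/\nu$ satisfies (2.4).

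Since $T_0^*=T^*+\mathbb Ra$, the vector $a+t(Dz+g)$ belongs to $T^*$ for small $t>0$. It is orthogonal to $z$, and it is the gradient of the perturbed objective at $x+tz\in\Delta$. This proves (2.3).

We may assume that $U$ is a finite union of open boxes. Let $E$ be the set of $c'$ for which $S(c')\cap U$ has fewer than $\mu(X)$ points. The graph of $S(\cdot)$ is a finite union of convex polyhedra. By Fourier - Motzkin elimination, $E$ is a finite union of convex sets, each defined by strict and nonstrict linear inequalities.

If $c$ were in the closure of $E$, there would thus be a vector $g$ with $c+tg\in E$ for $0<t\le1$. But Lemma 2.2 gives $\mu(X)$ distinct critical points for $g$. By (2.3), they yield $\mu(X)$ distinct points of $S(c+tg)\cap U$ for small $t>0$, a contradiction. ∎

## 3. Sufficient Conditions

The restriction found in Theorem 2.1 is the only one on a bounded KKT point set.

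**Theorem 3.1.** *Let $X_0\ne\emptyset$ and $X_1$ be disjoint compact polyhedra in a Euclidean space. The following statements are equivalent.*

(i) *There are a problem satisfying* (C1) *and an affine map that takes $S$ bijectively onto $X_0\cup X_1$ and takes $\mathrm{sol}$ onto $X_0$.*

(ii) *Either $X_1\neq\emptyset$ or $X_0$ is contractible.*

*In* (i), *the feasible set can be chosen to be an orthant, a cube or a simplex.*

The case $X_1=\emptyset$ needs some preparation. Call a quadratic function on a nonnegative orthant *admissible* if its minimum is $0$ and its quadratic part is positive at every nonzero point of the orthant. Minimizing such a function is a problem satisfying (C1). Its zeros and KKT points are always understood relative to the orthant. The function (1.2) is admissible.

Following the idea of [4], we define a *gate* with *argument* $\ell$ by
$$G(\ell,y,z)=\tfrac12(y-z-\ell)^2+yz,\qquad y,z\ge0.$$
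It vanishes if and only if it is *exact*, meaning that $y=\ell_+$ and $z=(-\ell)_+$. Its partial derivatives in $y,z,\ell$ are $y-\ell$, $z+\ell$ and $\ell-y+z$, respectively.

Suppose that an objective contains $MG(\ell,y,z)$ with $M>0$. Suppose also that, at a KKT point, its other terms have derivative $\omega$ in $y$ and derivative $0$ in $z$. Then
$$y=(\ell-\omega/M)_+,\qquad z=(-\ell)_+,\qquad M\,\partial_\ell G=\theta\omega\tag{3.1}$$
for some $\theta\in[0,1]$. We take $\theta=0$ if $\ell<\min\{0,\omega/M\}$, and $\theta=1$ if $\ell>\max\{0,\omega/M\}$.

A *circuit* is a sum
$$R=\sum_{i=1}^qM_iG(\ell_i,y_i,z_i),\qquad M_i>0,$$
where each $\ell_i$ is an affine function of certain input variables and of the $y_j,z_j$ with $j<i$. The exact values of the gate variables are PL functions of the inputs.

**Lemma 3.1.** *Suppose that the gate variables of a circuit enter an objective only through $R+\omega y_q$, where $\omega\ge0$ does not depend on them. If $\ell_q<0$ at a KKT point, then $y_q=0$, all the gates are exact, and the gradient of $R$ in the inputs is zero.*

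*Proof.* The last gate is exact by (3.1). An exact gate has $\partial_\ell G=0$. By backward induction, (3.1) applies to each earlier gate with $\omega=0$. ∎

**Proposition 3.1.** *Let $p(\lambda)$ be admissible on $\mathbb R^k_+$, with a contractible zero set $X$. There is a circuit $R$ with inputs $\lambda$ such that:*

(a) *$\ell_q<0$ whenever $\lambda\in X$ and the preceding gates are exact;*

(b) *every KKT point of $\varphi:=p+R+y_q$ is a zero of $\varphi$.*

*The function $\varphi$ is admissible, and its zero set is the graph of a PL map on $X$.*

*Proof.* The description of the zero set follows from (a). If the quadratic part of $\varphi$ vanishes, then $\lambda=0$, and the gate variables vanish one after another. So it remains to prove (a) and (b).

*Step 1: a ball around $X$.* Put $N=k+5$ and regard $\mathbb R^k_+\times\{0\}$ as a feasible set in $\mathbb R^N$. Let $\psi$ be the function (2.1) for $p$. Its sublevel sets are compact. With $y=y(x)$, complementarity in (2.1) gives
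$$x^T\nabla\psi(x)=M\|x-y\|^2+y^T\nabla p(y)\ge\gamma\|x\|^2-C\tag{3.2}$$
for some $\gamma,C>0$.

Choose $\alpha>0$ so that $\psi$ has no critical value in $(0,3\alpha]$. By Lemma 2.1 and its flow, $\{\psi\le\alpha\}$ and $\{\psi<\alpha\}$ are contractible. Since $X$ has codimension at least $3$, general position shows that $\{0<\psi<\alpha\}$ is connected and simply connected. The gradient flow identifies this set with $\{\psi=\alpha\}\times(0,\alpha)$. So $\{\psi=\alpha\}$ is connected and simply connected.

Mollify $\psi$ to obtain a smooth $\tilde\psi$ with $|\tilde\psi-\psi|<\alpha/2$ everywhere and
$$\nabla\tilde\psi^T\nabla\psi>0\quad\text{on }\{\alpha/2\le\psi\le2\alpha\}.$$
Then $\Omega=\{\tilde\psi\le\alpha\}$ is a compact smooth manifold containing $X$ in its interior. Its boundary meets each flow line crossing this shell exactly once. Hence $\Omega$ is homeomorphic to $\{\psi\le\alpha\}$.

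We now use two classical theorems.

- A compact contractible smooth manifold of dimension at least $6$ with simply connected boundary is diffeomorphic to a closed ball [10, §9, Proposition A].
- Two orientation-preserving smooth embeddings of the closed $N$-ball in $\mathbb R^N$ differ by a diffeomorphism of $\mathbb R^N$ that is the identity outside a compact set [6, Chap. 8, Theorem 3.1].

So some such diffeomorphism $\Phi$ takes $\Omega$ onto the unit ball. Put $\chi=\|\Phi\|^2-1$. Then $\Omega=\{\chi\le0\}$, and $\nabla\chi\neq0$ wherever $\chi>-1$. On $\partial\Omega$, the vector $\nabla\chi$ is a positive multiple of $\nabla\tilde\psi$. We can therefore fix $\tau\in(0,1)$ with
$$\chi\le-\tau\ \text{ on }X,\qquad\nabla\chi^T\nabla\psi>0\ \text{ on }\{|\chi|\le\tau\}.$$
Fix also a cube $W=[-r,r]^N$ outside whose interior $\chi(x)=\|x\|^2-1>1$ and $x^T\nabla\psi(x)>0$.

*Step 2: a piecewise linear correction.* Let $H(t)$ be $\{0\}$, $[0,1]$ or $\{1\}$ according as $t<0$, $t=0$ or $t>0$. For an expression
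$$h=a_0+\sum_j\beta_j(a_j)_+\tag{3.3}$$
with affine functions $a_j$ and real numbers $\beta_j$, define its set of *formal gradients* by
$$\partial h(x)=\nabla a_0+\sum_j\beta_jH(a_j(x))\nabla a_j.$$
We construct $h$ so that $h<0$ on $X$ and
$$0\in\nabla\psi(x)+H(h(x))\,\partial h(x)\quad\Longrightarrow\quad x\in X.\tag{3.4}$$

Approximate $\chi$ in $C^1(W)$ by a polynomial, and write this polynomial as a linear combination of powers of affine functions. Replace each univariate power by its PL interpolant on a fine grid. The formal derivatives of an interpolant lie between its adjacent slopes, so they converge uniformly on compact intervals to the true derivative.

We obtain an expression $h_1$ of the form (3.3) such that $|h_1-\chi|<\tau$ on $W$ and, for $x\in W$ and $\xi\in\partial h_1(x)$:

- $\xi^T\nabla\psi(x)>0$ if $|\chi(x)|\le\tau$;
- $\|\xi\|\ge\gamma_1$ if $\chi(x)\ge\tau$, where $\gamma_1>0$ is a constant;
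- $\xi^Tx>0$ if $x\in\partial W$.

Let $C_1$ bound the norms of all formal gradients of $h_1$ on $\mathbb R^N$. Put
$$h=C_2\Big(h_1+(\sqrt NC_1+1)\sum_{i=1}^N\big[(x_i-r)_++(-x_i-r)_+\big]\Big),$$
where $C_2\gamma_1>\max_W\|\nabla\psi\|$. Outside the interior of $W$, we have $h>0$, by comparison with the nearest point of $W$. There we also have $\xi^Tx>0$ for all $\xi\in\partial h(x)$.

Suppose that $\nabla\psi(x)+\theta\xi=0$ with $\theta\in H(h(x))$ and $\xi\in\partial h(x)$. There are three cases.

- If $\chi(x)\ge\tau$, then $\theta=1$. In the interior of $W$ this is impossible because $\|\xi\|>\|\nabla\psi(x)\|$. Elsewhere it is impossible because both vectors have a positive inner product with $x$.
- If $|\chi(x)|\le\tau$, taking the inner product with $\nabla\psi(x)$ gives a contradiction.
- If $\chi(x)\le-\tau$, then $h(x)<0$, so $\theta=0$ and $\nabla\psi(x)=0$. Since $x\in\Omega$, it follows that $x\in X$.

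This proves (3.4). The last case also shows that $h<0$ on $X$.

*Step 3: the circuit.* Put $\lambda_i=0$ for $k<i\le N$. With nonnegative variables $x^\pm,y_j,z_j,y,z$, write
$$x=x^+-x^-,\qquad \ell=a_0(x)+\sum_j\beta_jy_j.$$
For $\varepsilon>0$, let
$$R=M\sum_{i=1}^NG(\lambda_i,x_i^+,x_i^-)+\frac1\varepsilon\sum_jG(a_j(x),y_j,z_j)+\frac1\varepsilon G(\ell,y,z).$$
If the gates before the last are exact, then $\ell=h(\lambda)$. So (a) holds.

Consider a KKT point of $p+R+y$. Apply (3.1) to the last gate with $\omega=1$, obtaining a number $\theta$. Apply it next to the middle gates with $\omega=\theta\beta_j$, obtaining numbers $\theta_j$. The gradient in $x$ of these two groups of gates is $\theta\xi$, where
$$\xi=\nabla a_0+\sum_j\beta_j\theta_j\nabla a_j.$$
Moreover, $|\ell-h(x)|\le\varepsilon\sum_j\beta_j^2$.

Put $\zeta=M(x-\lambda)+\theta\xi$. The partial derivatives of the objective in $x_i^+$ and $x_i^-$ are $\zeta_i+Mx_i^-$ and $-\zeta_i+Mx_i^+$. If $\zeta_i>0$, nonnegativity of the second forces $x_i^+>0$, while the first is positive. This violates complementarity. The case $\zeta_i<0$ is symmetric, so $\zeta=0$.

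The KKT conditions in $\lambda$ say that $\lambda$ solves the inner problem in (2.1). Therefore
$$\nabla\psi(x)+\theta\xi=0.\tag{3.5}$$

Suppose that (b) fails for a sequence $\varepsilon\to0$, and choose KKT points that are not zeros. The vectors $\xi$ are uniformly bounded, so the points $x$ are bounded by (3.2) and (3.5). Pass to a subsequence along which $x\to\bar x$ and $\theta,\theta_j$ converge. By (3.1), their limits belong to $H(h(\bar x))$ and $H(a_j(\bar x))$, respectively. Hence $\bar x\in X$ by (3.4).

Thus $\ell\to h(\bar x)<0$. By Lemma 3.1, for small $\varepsilon$ all the gates are exact, $y=0$, and $x=\lambda$ is a KKT point of $p$. This point is close to $X$, so it lies in $X$. The chosen point is then a zero of $\varphi$, a contradiction. ∎

For a quadratic function $\varphi(w)$, let $\hat\varphi(w,\rho)$ be the quadratic form equal to $\rho^2\varphi(w/\rho)$ for $\rho>0$.

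**Lemma 3.2.** *Let $\varphi$ be admissible, and suppose that all its KKT points are zeros. Then $\hat\varphi(w,\rho)-\rho+a^Tw$ has no KKT point on the orthant, for every sufficiently small vector $a$.*

*Proof.* First let $a=0$. At a KKT point, complementarity gives $2\hat\varphi=\rho$. If $\rho>0$, then $w/\rho$ is a KKT point of $\varphi$, so $\hat\varphi=0$, a contradiction. If $\rho=0$, then $w=0$ by admissibility. But the derivative in $\rho$ at the origin is $-1$.

For a fixed quadratic form on an orthant, the linear terms for which a KKT point exists form a finite union of polyhedral cones. This set is closed, which proves the lemma. ∎

*Proof of Theorem 3.1.* Theorem 2.1 shows that (i) implies (ii). For the converse we distinguish two cases.

*Case 1: $X_1=\emptyset$ and $X_0$ is contractible.* Apply Proposition 3.1 to $p_K$, where $K$ is a flag triangulation of $X_0$. The resulting function $\varphi(w)$ gives (i) on an orthant.

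Choose $C$ so large that
$$w\ge0,\quad w^T\nabla\varphi(w)\le0\quad\Longrightarrow\quad\mathbf 1^Tw<C.\tag{3.6}$$
Every KKT point on the cube $0\le w\le C\mathbf 1$ satisfies the hypothesis of (3.6). So the cube and the orthant have the same KKT points.

To obtain a simplex, add a variable $w'\ge0$ and put
$$\varphi_1=\varphi+\tfrac12(\mathbf 1^Tw+w'-C)^2.$$
At a KKT point the expression in parentheses is nonnegative, so $w^T\nabla\varphi(w)\le0$. By (3.6), $w'>0$, and the expression vanishes. Thus $\varphi_1$ satisfies the assumptions of Lemma 3.2, and its zeros have coordinate sum $C$.

For small $\varepsilon>0$, minimize $\hat\varphi_1$ over the simplex
$$w,w',\rho\ge0,\qquad\varepsilon(\mathbf 1^Tw+w')+\rho=1.$$
The multiplier of the equality at a KKT point is $2\hat\varphi_1$. If it were positive, dividing the point by it would contradict Lemma 3.2. Hence the KKT points are exactly the points $(w,w',1)/(1+\varepsilon C)$ with $\varphi_1(w,w')=0$. Eliminating $\rho$ gives a problem satisfying (C1).

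*Case 2: $X_1\ne\emptyset$.* Take flag triangulations $K_0,K_1$ with vertex sets $V_0,V_1$. Let $k=|V_0|$, and fix $a\in V_0$ and $o\in V_1$. Define a symmetric matrix $Q$ by
$$Q_{ij}=\begin{cases}(k+1)B_{ij}-1,& i,j\in V_0,\\ B_{ij},& i,j\in V_1,\\ 0,& i\in V_0,\ j\in V_1,\text{ and } i=a\text{ or }j=o,\\ k+1,& i\in V_0\setminus\{a\},\ j\in V_1\setminus\{o\}.\end{cases}$$
A point $\lambda$ of the standard simplex is a KKT point of $\lambda^TQ\lambda$ if and only if $(Q\lambda)_i\ge\nu:=\lambda^TQ\lambda$ for all $i$, with equality on its support. The points of $|K_0|$ are optimal, with $\nu=-1$. The points of $|K_1|$ are KKT points with $\nu=0$. We show that there are no others.

Suppose that $\lambda_j>0$ for some $j\in V_1\setminus\{o\}$. Row $j$ minus row $a$ is nonnegative. It is positive on $V_0$ and at the other vertices of $V_1$ not adjacent to $j$. Since $(Q\lambda)_j\le(Q\lambda)_a$, the support avoids all these vertices. This holds for every such $j$, so $\lambda\in|K_1|$.

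Otherwise the support lies in $V_0\cup\{o\}$, and we may assume that $r:=\sum_{i\in V_0}\lambda_i>0$. Row $o$ gives $\nu\le0$. Hence, for $i\in V_0$ in the support, $\sum_{j\in V_0}B_{ij}\lambda_j$ has the common value
$$\beta=\frac{\nu+r}{k+1}\le\frac r{k+1}.$$
Some vertex of $V_0$ has weight at least $r/k$. If $\beta>0$, this vertex has a nonadjacent vertex of $V_0$ in the support, and then $\beta\ge r/k$, a contradiction. So $\beta=0$ and $\nu=-r<0$. It follows that $\lambda_o=0$ and $\lambda\in|K_0|$.

For an orthant, use $\frac12x^T(Q+2\cdot\mathbf 1\mathbf 1^T)x-\mathbf 1^Tx$, whose matrix has positive entries. Its KKT points are the points $\lambda/(\nu+2)$. They form $|K_0|\cup\frac12|K_1|$, and the first part is the solution set. The cube is obtained from (3.6) as before. ∎

*Remark 2.* Let $\psi$ be the function (2.1) for the function $\varphi$ of Proposition 3.1. By (2.2) and (3.2), it satisfies $\|\nabla\psi\|^2\ge\gamma\psi$ on the whole space, for some $\gamma>0$. So every compact contractible polyhedron is PL homeomorphic to the solution set of a Polyak - Łojasiewicz function with Lipschitz gradient. For $C^2$ functions, such a compact solution set is a contractible manifold without boundary, hence a point [3, 12].

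By Case 2, a flag complex with $k$ vertices is the solution set of a problem in $k+1$ variables with exactly one further KKT point. Removing that point can be extremely costly.

**Theorem 3.2.** *For every computable function $\Gamma$ there is a contractible flag complex $K$, with $k$ vertices say, having the following property. If (1.1) is solvable and an affine map takes $S$ bijectively onto $|K|$, then $n+m+s>\Gamma(k)$.*

*Proof.* Suppose that the assertion fails for $\Gamma$. Given a connected flag complex $K$ with $k$ vertices, consider the statement that such a problem and map exist with $n+m+s\le\Gamma(k)$. This is a first-order sentence over the reals, so it is decidable by Tarski's theorem.

If $K$ is contractible, the sentence is true by assumption. Conversely, suppose that it is true. The set $S$ contains no ray, since its injective affine image is bounded. So $S$ is compact and homeomorphic to $|K|$, and $K$ is contractible by Theorem 2.1.

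After barycentric subdivision, we could thus decide whether a finite simplicial complex is contractible. That problem is undecidable, as a consequence of a theorem of Novikov; see [16, Appendix]. ∎

The other two conditions of [15] put no restriction on the shape of $S$, or on its polyhedral dependence on $c$.

**Theorem 3.3.** *Let $\Sigma$ be a multifunction between Euclidean spaces whose graph is a compact polyhedron. There are a problem satisfying both* (C2) *and* (C3), *an affine map $t\mapsto c(t)$, and a linear map that takes $S(c(t))$ bijectively onto $\Sigma(t)$ for every $t$.*

*Proof.* Let $K$ be a flag triangulation of the graph, with vertices $(t_i,x_i)$. Let $\ell_j(\lambda,t)$ run through $\pm(\mathbf 1^T\lambda-1)$ and the coordinates of $\pm(\sum_i\lambda_it_i-t)$. For small $\varepsilon>0$, minimize
$$\tfrac12\lambda^TB\lambda+\sum_jw_j\ell_j(\lambda,t)-\tfrac12(\mathbf 1^Tw)^2$$
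subject to $\lambda,w\ge0$ and $\mathbf 1^T\lambda\le2+\varepsilon\mathbf 1^Tw$. Only the linear term depends on $t$.

If $u\ge0$ is the multiplier of the last constraint, the KKT conditions give $\ell_j\ge\mathbf 1^Tw+\varepsilon u$ for all $j$. Adding the inequalities for an opposite pair shows that $w=0$ and $u=0$. Then all the $\ell_j$ vanish. The remaining condition is $\lambda^TB\lambda=0$, so $\sum_i\lambda_ix_i$ is the required map.

For the homogeneous problem, the same argument gives $w=0$ and $\mathbf 1^T\lambda=0$. The quadratic part is negative on $\Delta_0\setminus\{0\}$ when $\varepsilon$ is small. Finally, the homogeneous constraints can be satisfied strictly, so $\Lambda=\{0\}$. ∎

## 4. Exactness of the Splitting Bound

**Theorem 4.1.** *Let $X$ be a nonempty compact polyhedron. There is a problem on an orthant, satisfying* (C1), *whose solution set is PL homeomorphic to $X$ and which has the following property. For some open set $U\supset\mathrm{sol}$ and some vector $g$, the set $S(c+tg)\cap U$ has exactly $\mu(X)$ points for all small $t>0$.*

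*If $X$ is contractible, one can also arrange that $S=\mathrm{sol}$ and $U=\mathbb R^n$.*

*Proof.* By Theorem 2.2, it suffices to obtain at most $\mu(X)$ points. By Lemma 2.2, there is a flag complex $K$, PL homeomorphic to $X$, with ordered vertices $1,\dots,k$, of which $\mu(X)$ are singular. Let $L_v$ denote both the set of earlier neighbours of $v$ and the lower link that they span. Put
$$r_v=\sum_{j\in L_v}\lambda_j,\qquad\sigma_v=\sum_{j\notin L_v\cup\{v\}}\lambda_j.$$

*Step 1: construction.* For a regular vertex $v$, apply Proposition 3.1 to $p_{L_v}$. We get $\varphi_v=p_{L_v}+R_v+y_v$, whose last gate has argument $\ell_v$.

Let $\varphi_v^\circ$ be $\varphi_v$ without its last gate and without $y_v$. This function is coercive, and $\ell_v<0$ on its zeros. So there is $\alpha>0$, common to all regular $v$, such that
$$\ell_v\ge0\quad\Longrightarrow\quad\varphi_v^\circ\ge\alpha.\tag{4.1}$$

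Homogenize $\varphi_v$ with a variable $\rho_v\geq0$. The circuit $R_v$ becomes a circuit $\hat R_v$ with the additional input $\rho_v$ and last argument $\hat\ell_v$. Put $\kappa_j=C^j$ for every vertex $j$. By Lemma 3.2, we can take $C\ge2$ so large that, for each regular $v$, the function
$$\hat\varphi_v-\rho_v+\sum_{j\in L_v}\frac{\kappa_j}{\kappa_v}\lambda_j\tag{4.2}$$
has no KKT point.

Choose $0<\eta<2\alpha$. For every singular $v$ with $L_v\neq\emptyset$, require also that $\eta$ be smaller than all positive values of $\lambda^TB\lambda$ at its KKT points on the simplex
$$\Big\{\lambda\in\mathbb R_+^{L_v}:\ \sum_{j\in L_v}(\kappa_v-\kappa_j)\lambda_j=1\Big\}.\tag{4.3}$$

We attach to each vertex a *block* consisting of a quadratic form $\Theta_v$ and a linear form $g_v$. Different blocks share only the variables $\lambda$. For regular $v$, let $\tilde R_v$ be $\hat R_v$ with its last argument replaced by $\hat\ell_v-\eta\sigma_v$, and put
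$$\Theta_v=\tfrac12(r_v-\rho_v)^2+\tilde R_v+\rho_vy_v,\qquad g_v=\kappa_v(r_v-\rho_v).$$
For singular $v$, use a single new variable $\rho_v\ge0$, and put
$$\Theta_v=\eta\rho_v\Big(\tfrac12\rho_v+\sum_j|\kappa_j-\kappa_v|\lambda_j\Big),\qquad g_v=-\rho_v.$$
Neither kind of block involves $\lambda_v$. Identifying a vector with a linear form, define
$$p=p_K+\sum_v\Theta_v,\qquad g=\sum_j\kappa_j\lambda_j+\sum_vg_v.$$

Let $\lambda\in|K|$ and let $v$ be regular. Set $\rho_v=r_v$ and make the gates exact. If $r_v>0$, then $\lambda_{L_v}/r_v\in|L_v|$, so $\hat\ell_v<0$. If $r_v=0$, then $\hat\ell_v=0$. Thus $y_v=0$ in either case, and
$$\hat\ell_v-\eta\sigma_v<0\quad\text{unless }\lambda=e_v.\tag{4.4}$$
It follows that the zero set of $p$ is the graph of a PL map on $|K|$. The quadratic part of $p$ vanishes only if $\lambda$, the $\rho_v$ and the gate variables all vanish. So $p$ is admissible.

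Let $U$ be a bounded open neighbourhood of the zero set whose closure contains no other KKT point of $p$. Consider a convergent sequence of KKT points of $p+tg$ in $U$, with $t\downarrow0$. Its limit is a zero of $p$, lying over some $\bar\lambda\in|K|$. The assertions below hold far enough along this sequence.

*Step 2: if $\bar\lambda\ne e_u$, block $u$ contributes nothing to the gradient in $\lambda$, and its variables are determined by $\lambda$ and $t$.*

If $u$ is singular, the derivative in $\rho_u$ has a positive limit, so $\rho_u=0$. If $u$ is regular, (4.4) and Lemma 3.1 apply to $\tilde R_u+\rho_uy_u$. The KKT condition in $\rho_u$ then gives $\rho_u=r_u+t\kappa_u$. The remaining contribution to the derivative in $\lambda_j$, $j\in L_u$, is $r_u-\rho_u+t\kappa_u=0$.

*Step 3: $\bar\lambda$ is a vertex.* If $\bar\lambda=e_v$, all the variables occurring in block $v$ tend to zero, and so does its gradient. With Step 2, this shows that the derivative in $\lambda_j$ tends to $(B\bar\lambda)_j$ in every case. Hence $\lambda_j=0$ whenever $(B\bar\lambda)_j>0$.

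For $i$ in the support of $\bar\lambda$, we thus have $(B\lambda)_i=0$, and the KKT condition in $\lambda_i$ becomes
$$1-\mathbf 1^T\lambda=t\kappa_i.\tag{4.5}$$
The $\kappa_i$ are distinct, so $\bar\lambda=e_v$ for some $v$. Moreover, $\lambda$ is supported on $v$ and its neighbours.

*Step 4: if $v$ is singular, the KKT point is uniquely determined by $t$.* For a neighbour $j>v$, the derivative in $\lambda_j$ is
$$(B\lambda)_j+(\kappa_j-\kappa_v)(t+\eta\rho_v)>0,$$
so $\lambda_j=0$. Put $r=\sum_{j\in L_v}(\kappa_v-\kappa_j)\lambda_j$. The remaining conditions are
$$(B\lambda)_j\ge(t-\eta\rho_v)(\kappa_v-\kappa_j)\quad(j\in L_v),\qquad\eta(\rho_v+r)\ge t,$$
with equality when $\lambda_j>0$ and when $\rho_v>0$, respectively.

If $r>0$, then $\lambda_{L_v}/r$ is a KKT point on (4.3) with value $(t-\eta\rho_v)/r\in(0,\eta]$. This contradicts the choice of $\eta$. Hence $r=0$, $\rho_v=t/\eta$, and $\lambda=(1-t\kappa_v)e_v$.

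*Step 5: $v$ cannot be regular.* Suppose that it is. By Step 2 and (4.5), the variables of block $v$ and the $\lambda_j$ with $j$ adjacent to $v$ form a KKT point of
$$\tfrac12\lambda^TB\lambda+\Theta_v+t\Big(\sum_{j\in L_v}\kappa_j\lambda_j+\sum_{j>v}(\kappa_j-\kappa_v)\lambda_j-\kappa_v\rho_v\Big),$$
where $\lambda$ is restricted to the neighbours of $v$. Complementarity gives
$$\lambda^TB\lambda+2\Theta_v\le t\kappa_v\rho_v.\tag{4.6}$$

Assume that $\lambda_j>0$ for some $j>v$. Applying (3.1) to the last gate with $\omega=\rho_v$, we get
$$(B\lambda)_j+t(\kappa_j-\kappa_v)=\eta\theta\rho_v.$$
Since $\kappa_j\ge2\kappa_v$, it follows that $t\kappa_v\le\eta\rho_v$. It also follows that $\rho_v>0$ and $\theta>0$. So the last argument is nonnegative, and $\hat\ell_v\ge0$. By (4.1) and homogeneity, the left side of (4.6) is at least $2\alpha\rho_v^2$. The right side is at most $\eta\rho_v^2$, contradicting $\eta<2\alpha$.

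Thus $\sigma_v=0$. Dividing the remaining variables by $t\kappa_v$ gives a KKT point of (4.2), which is impossible.

By compactness, Steps 2 - 5 show that for small $t>0$ there is at most one KKT point in $U$ for each singular vertex, and no other. This proves the first assertion.

If $X$ is contractible, apply Proposition 3.1 to $p$, obtaining $\varphi=p+R+y_q$. All KKT points of $\varphi$ are optimal. As $t\downarrow0$, the KKT points of $\varphi+tg$ stay bounded and accumulate only at zeros of $\varphi$, where $\ell_q<0$. By Lemma 3.1, each of them is therefore, for small $t$, the exact extension of a KKT point of $p+tg$ lying in $U$. Hence there are at most $\mu(X)$ of them in the whole space. ∎

We close with two examples based on Zeeman's dunce hat [17]. It is a contractible two-dimensional polyhedron, and in each of its triangulations every edge lies in at least two triangles.

*Example 1.* Join $k$ disjoint dunce hats in a chain by $k-1$ arcs. The resulting polyhedron $X$ is contractible. By Theorem 3.1, it is PL homeomorphic to the KKT point set of a problem satisfying (C1), and every KKT point of such a problem is optimal.

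In any ordered triangulation of $X$, consider the last vertex of one of the hats. Its lower link is a graph containing its whole link in that hat. That link has minimum degree at least $2$, so it contains a cycle. These $k$ vertices are singular, as is the first vertex. Hence $\mu(X)\ge k+1$.

By Theorem 2.2, every such problem has at least $k+1$ KKT points for every $c'$ near $c$. The optimal value is finite and concave in $c'$, and the solution is unique wherever this function is differentiable. So almost every small perturbation of $c$ creates at least $k$ nonoptimal KKT points.

*Example 2.* Let $X$ be the suspension of the dunce hat. It has no free face, so it is not collapsible. Order its vertices by taking one suspension point first, then the vertices of the hat, and the other suspension point last. The intermediate lower links are cones, and the last one is the hat itself. Hence $\mu(X)=1$.

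By Theorem 4.1, some problem satisfying (C1) has a KKT point set PL homeomorphic to $X$ that shrinks to a single point under arbitrarily small perturbations of $c$. By Example 1 this cannot happen for the hat itself, although the two polyhedra have the same homotopy type.
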